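# The Size of Best-Response Equivalent Game Trees for Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent influence diagram (MAID) can be much smaller than the game tree produced from it by the conversion of Koller and Milch. In this paper, we determine, up to a polynomial, how much of this gap is unavoidable under perfect recall. We consider trees that have the same information sets as the MAID and the same best actions against every fully mixed strategy profile. We use s-reachability to define the *local size* $\lambda$, which depends only on the graph and the domain sizes (all at least two). Every MAID with perfect recall has such a tree whose size is at most $\lambda$ times a polynomial in the size of the MAID. Conversely, every graph has a parameterization of polynomial bit length for which each such tree has at least $\sqrt{\lambda/2}$ leaves. Neither exponent can be improved. For the Road game with $n$ agents, the original example of an exponential gap, our tree has at most $6561n$ leaves, although reproducing the expected payoffs can require $3^{2n}/4$. We also prove an exponential lower bound for trees with other information sets, provided that each decision rule is translated separately.

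## 1 Introduction

Koller and Milch [2001] introduced MAIDs with two arguments in their favor. The first is compactness: their conversion to a game tree splits on every decision and every observed chance variable, and they regard this blowup as unavoidable. The second is that the graph reveals *strategic relevance*, that is, which decision rules matter for optimizing which others. The first argument calls for a lower bound, since one large tree does not exclude a small tree that poses the same strategic problem. In this paper, we show that the size of the smallest such tree is governed by strategic relevance.

We call a tree *equivalent* to a MAID if the two have the same information sets, and the same best actions at each of them against every fully mixed profile. For a decision $D$ and one of its utility nodes $U$, consider the decisions that are relevant to $D$ and are ancestors of $U$. Count the joint values of these decisions and their parents, leaving out $D$ and the variables it observes. The *local size* $\lambda$ is the largest such count.

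We show that a MAID with perfect recall, $m$ nodes, and decision tables of at most $t$ entries has an equivalent tree with at most $mt^2\lambda$ leaves. The tree has perfect recall, and its Nash equilibria are equilibria of the MAID. We then show that for every graph, and all domain sizes of at least two, some parameters force $\sqrt{\lambda/2}$ leaves. The tree may be chosen after the parameters are known, and it need not respect the order of the variables.

The result changes the standard picture of when MAIDs are compact. Koller and Milch's Road example has an equivalent tree of linear size, whereas a simple chain of decisions with an acyclic relevance graph can require an exponential one. With perfect recall, bounded decision tables, and one utility node per agent, the deciding quantity is the maximum *out-degree* of the relevance graph.

## 2 MAIDs and Equivalent Trees

We begin with the example of Koller and Milch.

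**Example 1 (Road)** *There are $n$ agents, arranged from north to south in rows of two. Each has a private type, drawn independently, and chooses a building after seeing his type and the two buildings in the row just north of him. His one utility node depends on his type, his building, and the buildings directly north, south, and across from him. All types and decisions are ternary. The standard conversion gives a tree with $3^{2n}$ leaves.*

A MAID *structure* $\mathcal G$ is a directed acyclic graph of chance, decision, and utility nodes. Each decision and utility node belongs to one agent, and utility nodes have no children. Each chance or decision node $X$ has a domain $\{0,\dots,q_X-1\}$, with $q_X\ge2$. We write $Pa(X)$ for its parents and $Fa(X)=Pa(X)\cup\{X\}$ for its family. A *parameterization* $\theta$ gives a conditional probability distribution (CPD) for each chance node, and a real function of the parents for each utility node. A *MAID* is a pair $\mathcal M=(\mathcal G,\theta)$.

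A *context* of a decision $D$ is an instantiation $c$ of $Pa(D)$. A *decision rule* $\sigma_D$ gives a distribution over actions for each context, and a *profile* $\sigma$ gives a rule for each decision. The profile is *fully mixed* if all its probabilities are positive. Agent $a$ receives $EU_a(\sigma)$, the expected sum of her utility nodes. The structure has *perfect recall* if each agent's decisions can be ordered so that $Fa(D)\subseteq Pa(D')$ whenever $D$ precedes $D'$.

Let $m$ be the number of nodes and let $t=\max_D|\mathrm{dom}(Fa(D))|$. Let $|\mathcal G|$ be the total number of entries in all CPDs, decision rules, and utility tables.

**Definition 1** *A* tree for $\mathcal G$ *is a finite extensive-form game with the same agents, whose information sets are the pairs $(D,c)$. At $(D,c)$, the owner of $D$ chooses from $\mathrm{dom}(D)$. As usual, no path meets an information set twice.*

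Thus the tree and the MAID have the same profiles. An action is *best* at $(D,c)$ against $\sigma$ if it maximizes the owner's expected utility when all other information sets follow $\sigma$.

**Definition 2** *A tree for $\mathcal G$ is* equivalent *to $\mathcal M$ if, against every fully mixed profile, the two have the same best actions at every information set.*

This is a form of best-response equivalence [Morris and Ui, 2004]. It preserves the trembling-hand perfect equilibria [Selten, 1975], which are determined by the best actions against fully mixed profiles. A tree with the same expected payoffs as $\mathcal M$, such as the one built by Koller and Milch, is equivalent to $\mathcal M$.

## 3 Relevance and Local Size

Let $\mathcal U_D$ be the set of utility nodes that belong to the owner of $D$ and descend from $D$. A decision $E$ is *s-reachable* from $D$ if a new parent $\hat E$ of $E$ would be d-connected to $\mathcal U_D$ given $Fa(D)$. The *relevance graph* then has an edge from $D$ to $E$.

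**Definition 3** *For $U\in\mathcal U_D$, let $R(D,U)$ be the set of decisions that are s-reachable from $D$ and are ancestors of $U$. Let*
$$V(D,U)=\Big(\bigcup_{E\in R(D,U)}Fa(E)\Big)\setminus Fa(D).$$
*The* local size *$\lambda$ is the maximum of $|\mathrm{dom}(V(D,U))|$ over all such pairs, or 1 if there are none.*

Like the relevance graph, $\lambda$ can be computed in polynomial time.

To see why it matters, fix a decision $D$ with $\mathcal U_D\neq\emptyset$. Let $O=Pa(D)$, and let $B$ be the set of proper ancestors of $D$. Let $\Phi$ consist of $\mathcal U_D$ and its ancestors, excluding $B\cup\{D\}$. A *port* is a node of $B\setminus O$ with a child in $\Phi$. Two nodes of $B$ are *linked* if their families share a node outside $O$. Let $K$ consist of the ports and all nodes joined to a port by a chain of links. Intuitively, $K$ is the part of the past about which the agent must draw inferences.

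For $U\in\mathcal U_D$, let $N$ consist of $K$, the node $U$, and the ancestors of $U$ in $\Phi$. We abbreviate $R(D,U)$ and $V(D,U)$ to $R$ and $V$.

**Lemma 1**

*(a) The decisions s-reachable from $D$ are those in $K\cup\Phi$, so $R$ is the set of decisions in $N$. If $E\in K$, then $\hat E$ is d-connected to some port given $O$, in the graph on $B\cup\{\hat E\}$.*

*(b) Every parent of a node in $N$ lies in $N\cup Fa(D)$.*

*(c) Every node of $(N\cup\{D\})\setminus(O\cup\{U\})$ has a child in $N$.*

**Proof.** Two sets are d-connected given a third exactly when a path avoiding the third joins them in the moral graph of the ancestral closure of all three [Lauritzen *et al.*, 1990]. For s-reachability, this closure is $B\cup\{D\}\cup\Phi\cup\{\hat E\}$. If $E\notin B\cup\Phi$, then $\hat E$ has no neighbor outside $Fa(D)$. If $E\in\Phi$, a directed path inside $\Phi$ leads from $E$ to $\mathcal U_D$.

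Suppose $E\in B$. A path from $\hat E$ that avoids $Fa(D)$ can enter $\Phi$ only from a port. Up to its first port, its edges lie in families of nodes of $B$, and these form a chain of links. Conversely, a chain of links from $E$ to a port gives a path from $\hat E$ to that port, avoiding $O$, in the moral graph of $B\cup\{\hat E\}$. This path extends through $\Phi$ to $\mathcal U_D$. Since $B$ is the ancestral closure of $O$, both claims of (a) follow.

For (b), a parent outside $O$ of a node in $K$ is linked to that node, and a parent in $B\setminus O$ of a node in $\Phi$ is a port. The other cases are immediate. For (c), a node of $K\setminus O$ has a child in $B$, to which it is linked. The remaining nodes have directed paths to $U$ through $\Phi$. ∎

Write $p_Y$ for the CPD or decision rule at $Y$. For a context $c$ and action $d$ of $D$, define
$$f_{U,c,d}=\sum_y U(y_{Pa(U)})\prod_{Y\in N\setminus\{U\}}p_Y(y_Y\mid y_{Pa(Y)}).\tag{1}$$
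Here $y$ ranges over instantiations of $N\setminus(O\cup\{U\})$, extended by $y_O=c$ and $y_D=d$. Put $Q_{c,d}=\sum_{U\in\mathcal U_D}f_{U,c,d}$.

Let $Z_c$ be the product of the $p_Y$ over $Y\in B\setminus K$, with $O=c$, summed over the variables in $B\setminus(K\cup O)$. These factors share no summation variable with (1). Hence the owner $a$ of $D$ has
$$EU_a(\sigma)=\sum_c Z_c(\sigma)\sum_d\sigma_D(d\mid c)\,Q_{c,d}(\sigma)+(\text{expected utilities outside }\mathcal U_D).\tag{2}$$
The factor $Z_c$ may depend on the whole history of the game. As long as it is positive, it has no effect on the best actions.

## 4 Constructing Small Trees

Equation (2) suggests a tree in which nature first selects an agent, a utility node, and a context, and then plays out only the variables that matter for them. The other agents are not told which selection was made. We must also retain a few irrelevant moves, so that nobody forgets a move of his own.

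**Construction 1** *Given a MAID with perfect recall, let the root choose uniformly among the following branches.*

1. *For each agent $a$ with first decision $D$, each $U\in\mathcal U_D$, and each context $c$ of $D$, create a branch in which $O$ is fixed to $c$. Let $C$ be the set of decisions whose whole family lies in $O$. Process $V\cup R\cup C\cup\{D\}$ in topological order.*
   - *A chance variable is drawn uniformly.*
   - *A decision is made by its owner, at the information set given by the values of its parents. If the decision lies in $O$ and the action disagrees with $c$, the game ends with zero payoffs.*
2. *A play that does not end early determines an instantiation $x$ of $V\cup\{D\}$. Sum the terms of $f_{U,c,x_D}$ whose $y$ extends $x$, deleting their decision-rule factors. Pay $a$ this sum divided by the probability of the chance moves on the path, and pay the others zero. If $Z_c$ is identically zero, pay everyone zero.*
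3. *So that every information set occurs, add for each agent a branch with zero payoffs that splits, in topological order, on the family of her last decision. She makes her own decisions there, and nature draws the other variables uniformly.*

**Theorem 1 (Upper bound)** *Every MAID with perfect recall has an equivalent tree with perfect recall and at most $mt^2\lambda$ leaves. Every Nash equilibrium of this tree is a Nash equilibrium of the MAID.*

**Proof.** A branch from step 1 has at most
$$|\mathrm{dom}(V)|\Big(q_D+\sum_{X\in O}(q_X-1)\Big)\le\lambda t$$
leaves. There are at most $t$ such branches per utility node. A branch from step 3 has at most $t$ leaves. This gives the size bound.

For perfect recall, suppose $E$ is played in a branch from step 1, and let $E'$ be an earlier decision of the same agent. Then $E\ne D$ and $Fa(E')\subseteq Pa(E)$. We claim that $E'$ is also played. If $E\in C$, then $E'\in C$. If $E\in R$, then $Fa(E')\subseteq N\cup Fa(D)$ by Lemma 1(b). So if $E'\notin O$, it is $D$ or lies in $R$. If $E'\in O\setminus C$, it has a parent outside $O$. That parent lies in $N\cap B=K$ and is linked to $E'$, so $E'\in R$.

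Thus an agent who moves at $E$ has made exactly her earlier decisions, with the contexts and actions recorded in the context of $E$. The same holds in step 3, so the tree has perfect recall.

Now let $D$ be the first decision of $a$. If $\mathcal U_D=\emptyset$, she is indifferent everywhere in both games. Otherwise, put $h_c=\sum_d\sigma_D(d\mid c)Q_{c,d}$. Her payoff in the tree is $\sum_c s_ch_c$, where
$$s_c=\prod_{E\in C}\sigma_E(c_E\mid c_{Pa(E)}),$$
except that $s_c=0$ if $Z_c\equiv0$. By (2), her payoff in the MAID is $\sum_cZ_ch_c$ plus a term that she cannot affect.

Neither $s_c$ nor $Z_c$ depends on her strategy. Each of her information sets affects at most one $h_c$, because all her decisions observe $O$. At a fully mixed profile, $s_c>0$ if and only if $Z_c>0$. This proves equivalence.

Finally, $C\subseteq B\setminus K$, so at every profile $Z_c>0$ implies $s_c>0$. A best response in the tree maximizes every $h_c$ with $s_c>0$. It is therefore a best response in the MAID. ∎

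**Example 2** *In Road there are no ports, and $C$ is empty. The set $V$ contains only the types and decisions of the agents across and directly south. Step 3 is unnecessary, so the tree has at most $3^4\cdot3^4=6561$ leaves per agent. For $40$ agents, this is at most $262{,}440$ leaves in place of $3^{80}$.*

*If all types have positive probability, every $s_c$ is 1. The Nash equilibria of the tree are then the profiles that maximize $Q_{c,\cdot}$ in every context. These are exactly the possible outputs of Koller and Milch's divide-and-conquer algorithm, which solves the rows from south to north while keeping the unsolved rows fully mixed.*

## 5 Lower Bounds

We now show that no construction does better, up to a polynomial. Perfect recall plays no role in this section.

**Theorem 2 (Lower bound)** *Every structure $\mathcal G$ has a rational parameterization, of bit length polynomial in $|\mathcal G|$, for which every equivalent tree has at least $\sqrt{\lambda/2}$ leaves.*

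A *monomial* is a product of action probabilities from distinct information sets. In a tree with $L$ leaves, each expected payoff is a linear combination of at most $L$ monomials. We first show that an equivalent tree must contain the payoff difference between two actions as a factor. We then show that this difference needs many monomials.

Fix $D$ and $U$ with $R\neq\emptyset$, and use the all-zero context of $D$. Put $F^d=Q_{0,1}-Q_{0,d}$ for $d\ne1$, and write $F=F^0$. We view these as polynomials in $(\theta,\sigma)$, using as coordinates the utility entries and all but one probability from each distribution. Each CPD and each decision rule is a *block* of coordinates, and all utility tables together form one more. Then $F^d$ has degree at most one in each block.

A point is *interior* if all its probabilities are positive. It is *short* if it is rational with bit length polynomial in $|\mathcal G|$. We use two elementary facts.

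**(S1)** If $F^d$ is nonzero at a short point, it keeps its sign within distance $2^{-\mathrm{poly}}$. Indeed, its absolute value there is at least $2^{-\mathrm{poly}}$, and its derivatives nearby are at most $2^{\mathrm{poly}}$.

**(S2)** Any $2^{\mathrm{poly}}$ nonzero polynomials of polynomial degree are all nonzero at some short point of any full-dimensional box with short corners. Indeed, their product cannot vanish on a grid with more points per side than its degree.

We start with a strict version of the completeness theorem of Koller and Milch.

**Lemma 2** *If $E$ is s-reachable from $D$, then $F$ has opposite signs at two short interior points that differ only in $\sigma_E$.*

**Proof.** By (S1), we may use boundary points and then mix each distribution slightly with the uniform one. All utility nodes but one will be zero.

Suppose $E\in\Phi$. Give $B$ uniform CPDs and rules. Take directed paths from $D$ and from $E$ to the same $U'\in\mathcal U_D$, and cut the second where it first meets the first. Let each node of the resulting tree, other than $D$, compute the XOR of its predecessors in that tree, with $E$ adding a bit $b$. Then $U'=D\oplus b$ for $D\in\{0,1\}$, so $F$ changes sign with $b$.

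Suppose $E\in K$, and let $X$ be a port given by Lemma 1(a). Any d-connection is realized as a conditional dependence by some network with binary variables [Meek, 1995]. After relabeling values, we obtain tables on $B$, with two alternatives for $E$, under which $O=0$ has positive probability and $\pi=P(X=1\mid O=0)$ takes two different values. By (S2), applied to the cross-multiplied difference, these tables can be taken short and interior. Let $\tau$ be the average of the two values.

Take a directed path from $X$ through $\Phi$ to some $U'\in\mathcal U_D$, and a directed path from $D$ to $U'$. Copy the bits $[X=1]$ and $[D=1]$ along them to the first node of the former that lies on the latter. That node outputs $[X=1]$ if $D=1$, and otherwise a random bit of mean $\tau$. Copy its output to $U'$. If the node is $U'$ itself, let it output the mean instead. Then $F$ has the sign of $\pi-\tau$. ∎

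Lemma 2 uses different parameters for different decisions. Factoring $F$ lets us combine them.

**Lemma 3** *There are a full-dimensional box $\Theta$ of interior parameterizations with short corners, and polynomially many nonzero polynomials in $\theta$ of polynomial degree, with the following property. Suppose $\theta\in\Theta$ is a root of none of them, and $(\mathcal G,\theta)$ has an equivalent tree with $L$ leaves. Then some $F^d(\theta,\cdot)$ is a linear combination of at most $L$ monomials.*

**Proof.** *Step 1: factoring.* By Lemma 2, $F\neq0$. Write $F=F_1\cdots F_k$ with irreducible real factors. Since degrees add, each block occurs in at most one factor.

Call a coordinate *$d$-specific* if it belongs to the table of a child of $D$, in a row where $D=d$. Exchanging the 0-specific and 1-specific coordinates negates $F$. Hence $F$ involves such coordinates, and a factor that involves one also involves its counterpart, which lies in the same block. No term of $F$ contains coordinates of both kinds. So exactly one factor, say $F_1$, involves them. It follows that
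$$F^d=F_1^dF_2\cdots F_k,$$
where $F_1^d$ is $F_1$ with its 0-specific coordinates renamed as $d$-specific.

*Step 2: choosing the box.* For each $F_i$ that involves a decision rule, choose one such rule $\sigma_E$ and take the pair of points from Lemma 2. In both points, copy the 0-specific coordinates into the $d$-specific ones for all $d\ge2$. Center $\Theta$, on the parameter blocks of $F_i$, at the values of this pair. These choices concern disjoint blocks. Use any short interior center on the other blocks, and a radius $2^{-\mathrm{poly}}$ small enough for (S1).

Let $\theta\in\Theta$. In the pair for $F_i$, replace the parameter blocks of $F_i$ by those of $\theta$. By (S1), the signs of all $F^d$ are unchanged, and the other factors are equal at the two points. So $F_i(\theta,\cdot)$ has opposite signs at two fully mixed profiles $\sigma^-,\sigma^+$ that differ in one rule. For $i=1$, the same two profiles serve every $F_1^d$, with signs independent of $d$.

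*Step 3: preserving irreducibility.* We use a criterion from [Shpilka and Volkovich, 2010]. If $p$ has degree at most one in each coordinate, then
$$p\,\partial_u\partial_vp-\partial_up\,\partial_vp$$
is nonzero exactly when $u$ and $v$ occur in the same irreducible factor of $p$ (we allow $u=v$). If they do not, direct substitution gives zero. If they do, the claim follows because that factor cannot divide the product of its own two nonzero derivatives.

Apply this to every pair of decision coordinates in each $F_i$ and $F_1^d$. Regard the expression as a polynomial in $\sigma$, and require that one of its nonzero coefficients not vanish at $\theta$. Require also that the factors without decision coordinates not vanish at $\theta$. After substituting $\theta$, the factors with decision coordinates remain irreducible, and the rest are nonzero constants. We now suppress $\theta$.

*Step 4: dividing.* Let $g^d(\sigma)$ be the payoff difference in the tree between actions $1$ and $d$ at $(D,0)$. It is a combination of at most $L$ monomials. In the MAID, $Z_0>0$ at fully mixed profiles, so the best actions at $(D,0)$ maximize $Q_{0,\cdot}$.

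We use the following observation. Suppose $p$ is irreducible and has degree one in a direction $e$. Suppose that, for all $\sigma$ in a nonempty open set, $g$ vanishes at the root of $p$ on the line $\sigma+\mathbb Re$. Then $p$ divides $g$. To see this, take $e$ as the $s$-axis and write $p=\alpha s+\beta$. Substituting $s=-\beta/\alpha$ in $g$ gives zero on an open set, hence identically, and Gauss's lemma applies.

Let $i\ge2$ with $F_i$ nonconstant, and put $e=\sigma^+-\sigma^-$. For $\sigma$ near $\sigma^-$, the segment from $\sigma$ to $\sigma+e$ is fully mixed and contains a root of $F_i$. At this root all actions tie in the MAID, and hence in the tree. So $F_i$ divides every $g^d$.

If $F_1$ is constant, it follows that $F^d$ divides $g^d$ for every $d$. Some $g^d$ is nonzero, because the actions do not all tie where $F\neq0$.

Otherwise, take the two profiles for $F_1$. Change their rules outside $F_1$, in the same way in both, so that $F_2\cdots F_k\ne0$. We may name them so that all $F^d$ are negative at $\sigma^-$ and positive at $\sigma^+$. For $\sigma$ near $\sigma^-$, each $F^d$ has one root on the segment from $\sigma$ to $\sigma+e$, where again $e=\sigma^+-\sigma^-$. At the last of these roots, action 1 and the corresponding action $d$ are both best, so $g^d$ vanishes.

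The sets of $\sigma$ for which a given $d$ has the last root are closed and cover a ball, so one of them has nonempty interior. For that $d$, the factor $F_1^d$ divides $g^d$. Also $g^d\neq0$, since action 1 is the only best action at $\sigma^+$.

In both cases, $g^d=F^d\eta$ for some $d$ and some polynomial $\eta\ne0$. Since $g^d$ has degree at most one in each information set, $\eta$ involves none of the information sets in $F^d$. Fix the other information sets at values where $\eta\ne0$, and divide by $\eta$. ∎

It remains to count monomials. We cannot simply count the terms of (1), because probabilities sum to one and terms can be merged. Let $W\subseteq V$ consist of the nodes that are parents of decisions in $R$. The other nodes of $V$ are decisions, which we call *terminal*.

**Lemma 4** *There are at most $2^{\mathrm{poly}}$ nonzero polynomials in $\theta$, of degree at most $m$, with the following property. If $\theta$ is a root of none of them, then any expression of any $F^d(\theta,\cdot)$ as a combination of $L$ monomials has*
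$$L\ge|\mathrm{dom}(W)|\prod_{E\text{ terminal}}\frac{q_E}2\qquad\text{and}\qquad L\ge\sqrt{|\mathrm{dom}(V)|/2}.$$

**Proof.** By renaming, it suffices to treat $F$. We build a random linear test that never annihilates $F$, but that a given monomial rarely survives.

For each node $Y$ in Lemma 1(c), choose a child $\mathrm{next}(Y)\in N$, taking a decision in $R$ whenever $Y\in W$. Let $J$ be the set of decisions chosen in this way. Every node of $W$ is a parent of a member of $J$. Every member of $J$ is chosen by a node of $W\cup\{D\}$, so
$$|\mathrm{dom}(W)|\ge2^{|J|-1}.\tag{3}$$

Draw $x$ uniformly on $V$, set $x_D=1$, and set $x=0$ elsewhere. For each $E\in R$, independently draw a uniform action $x'_E\neq x_E$. The test applies the following operations to a function of $\sigma$, with all further random choices independent.

- For $E\in J$, draw a uniform deterministic rule $\rho_E$. Take the value at $\rho_E$ modified to play $x_E$ in context $x_{Pa(E)}$, minus the value at $\rho_E$ modified to play $x'_E$ there.
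- For terminal $E\notin J$, take the value at the constant rule $x_E$. With probability $(q_E-1)/(q_E+1)$, subtract the value at the constant rule $x'_E$.
- For every other decision $E$, take the value at the constant rule $x_E$.

Each possible test, applied to $F$, gives a polynomial in $\theta$. To see that it is nonzero, let $U$ be the indicator that its parents agree with $x$, and let the other utilities be zero. Let each chance node $Y\in N$ take the value $x_Y$ with probability 1 if its parents agree with $x$, and with probability 0 otherwise.

Consider a term $y$ of (1), with $y_D\in\{0,1\}$. If $y$ differs from $x$, let $Y$ be the last differing node in topological order. If $\mathrm{next}(Y)=U$, the utility is zero. If $\mathrm{next}(Y)$ is a chance node, it agrees with $x$ while its parents do not, so its factor is zero. If $\mathrm{next}(Y)\in J$, the difference is taken in a context that the term does not use, so the term is annihilated. Only $y=x$ remains, and it contributes 1.

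These are the polynomials in the statement. If none vanishes at $\theta$, every test leaves at least one of the $L$ monomials nonzero.

Now fix a monomial, and suppose it mentions $k_E$ contexts of each $E\in J$. To survive, it must mention $x_{Pa(E)}$ for each such $E$. These contexts determine $x_W$, so at most $\prod_{E\in J}k_E$ values of $x_W$ qualify. Given one of them, survival requires the following independent events.

- For $E\in J$, the rule $\rho_E$ agrees with the monomial in the other $k_E-1$ contexts. This has probability at most $2^{1-k_E}$.
- For terminal $E\in J$, the action mentioned in context $x_{Pa(E)}$ is $x_E$ or $x'_E$. This has probability $2/q_E$.
- For terminal $E\notin J$ that the monomial does not mention, no difference is taken. If it does mention $E$, its first mentioned action is one of the constants used. In either case the probability is $2/(q_E+1)$.

Since $k2^{1-k}\le1$ for integers $k\ge1$, a union bound over the monomials gives
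$$L\ \ge\ |\mathrm{dom}(W)|\prod_{\text{terminal }E\in J}\frac{q_E}{2}\ \prod_{\text{terminal }E\notin J}\frac{q_E+1}{2}.$$
This implies the first bound. For the second, square both sides and apply (3) to one factor $|\mathrm{dom}(W)|$. Then use $q^2/2\ge q$ and $(q+1)^2/4\ge q$. ∎

**Proof of Theorem 2.** The claim is trivial if $\lambda=1$. Otherwise, choose $(D,U)$ attaining $\lambda$. By (S2), some short $\theta\in\Theta$ avoids the roots in both Lemma 3 and Lemma 4. ∎

**Corollary 1** *For a family of structures with perfect recall, all parameterizations have equivalent trees of size polynomial in $|\mathcal G|$ if and only if $\lambda$ is polynomially bounded in $|\mathcal G|$.*

Both exponents of $\lambda$ are attained.

**Example 3 (Relay)** *Let $D_0\to D_1\to\dots\to D_k\to U$ be a chain of binary decisions of distinct agents, where the only utility node $U$ belongs to the owner of $D_0$. The relevance graph is acyclic and $\lambda=2^k$. Lemma 3 and the first bound of Lemma 4 give parameters that require $\lambda/2$ leaves.*

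*Now insert a binary chance node between $D_i$ and $D_{i+1}$ for $1\le i<k$, so that $\lambda=2^{2k-1}$. For any parameters, $F$ is a constant times $\prod_{i=1}^k(\sigma_{D_i}(1\mid1)-\sigma_{D_i}(1\mid0))$. Let the agents move in turn, with nature drawing each context uniformly, and stop with zero payoffs at the first action 0. Pay the first agent the appropriately scaled coefficients of $F$ at the remaining leaves. This equivalent tree has at most $3\cdot2^k=O(\sqrt\lambda)$ leaves.*

Lemma 4 also identifies a sense in which the original claim about Road is right.

**Proposition 1** *Road has parameters for which every tree with the same information sets and the same expected payoffs has at least $3^{2n}/4$ leaves.*

**Proof.** Let $U$ be the utility node of a southernmost agent. Give him a new parentless binary decision $D$ whose only child is $U$. Then $V$ contains all $2n$ types and decisions of Road, and only the two southernmost decisions are terminal. The polynomial $F$ is his expected utility in Road under the table $U(\cdot,1)-U(\cdot,0)$. Lemma 4 gives $L\ge3^{2n-2}(3/2)^2$. ∎

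## 6 Changing the Information Sets

One might hope to evade Theorem 2 by encoding decisions differently. An agent could announce his whole rule in advance, or reveal it through a sequence of questions.

**Definition 4** *A* simulation *of $\mathcal M$ is a finite game tree in which each information set is assigned to a decision of the same agent. Each deterministic rule of a decision $E$ is translated into an action at every information set assigned to $E$. For every decision $D$, the following must hold whenever the other decisions $E$ draw deterministic rules independently from fully supported distributions $\mu_E$. Among the deterministic rules for $D$ that agree with a given one outside a single context, the same ones are best in $\mathcal M$ and, after translation, in the tree.*

The tree of Construction 1 is a simulation, since no path meets two contexts of one decision. If each agent has one decision, so is every tree with the same normal form up to duplicate pure strategies.

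Let $r$ be the maximum of $|R(D,U)\setminus Pa(D)|$ over all pairs $(D,U)$, or 0 if there are none.

**Theorem 3** *Every structure has a rational parameterization of polynomial bit length for which every simulation has at least $(3/2)^r$ leaves.*

**Proof.** Assume $r\ge1$, and choose $(D,U)$ attaining it. Payoffs in $\mathcal M$ depend on $\mu_E$ only through its marginals $\sigma_E$. The map from $\mu$ to $\sigma$ is affine and onto, so composing with it preserves irreducibility. Two fully mixed profiles that differ only in $\sigma_E$ lift, by product distributions, to fully supported points that differ only in $\mu_E$.

Fix $D$ to play 0 outside its zero context. In a simulation with $L$ leaves, $g^d$ is a combination of at most $L$ products $\prod_{E\ne D}\mu_E(A_E)$, where $A_E$ is the set of rules whose translations are consistent with the leaf. Step 4 of Lemma 3 therefore applies with the $\mu_E$ in place of information sets. For $\theta$ as in that lemma, some $F^d$ is a combination of at most $L$ such products. We treat $d=0$; the other cases follow by renaming.

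Use the pointers $\mathrm{next}$ from Lemma 4. The *input* of a node is the sum modulo 2 of the nodes that point to it. Let each $E\in R\setminus O$ play its input XOR a bit $b_E$. Let each $E\in R\cap O$ play 0 with probability $2/3$ on input 0, and with probability $1/3$ on input 1. Fix the remaining decisions arbitrarily. Each product now becomes a constant times a product of $r$ factors, the one for $E$ being $1$, $b_E$, or $1-b_E$.

Consider the $3^r$ tests that, for each bit, evaluate at 0, evaluate at 1, or take the difference. Each possible factor is annihilated by one of these operations. So a product survives at most $2^r$ tests.

We claim that each test, applied to $F$, is a nonzero polynomial in $\theta$. Let chance nodes in $N\setminus O$ output their inputs, and let those in $N\cap O$ behave like the decisions there. Let $U=(-1)^{\text{input}}$, with the other utilities zero. The pointers form a forest rooted at $U$ and the nodes of $N\cap O$, and $D$ lies in the tree of $U$. Hence
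$$F=-2\chi_U\prod_{Y\in N\cap O}\frac{3+\chi_Y}{6},$$
where $\chi_Y$ is $-1$ raised to the sum of the bits in the tree of $Y$. The factors use disjoint bits, and no test annihilates any of them. This proves the claim.

By (S2), choose a short $\theta$ as in Lemma 3 at which all tests are nonzero for all $d$. Then $2^rL\ge3^r$. ∎

**Corollary 2** *Consider a family of structures with perfect recall, bounded $t$, and one utility node per agent. All parameterizations have equivalent trees of size polynomial in $m$ if and only if the relevance graphs have maximum out-degree $O(\log m)$. The same holds for simulations.*

**Proof.** By Lemma 1(a), $R(D,U)$ is now the set of all out-neighbors of $D$. If the maximum out-degree is $\Delta$, then $r\ge\Delta-\log_2t$ and $2^r\le\lambda\le t^\Delta$. Apply Theorems 1–3. ∎

## 7 Discussion and Future Work

We have shown that, under perfect recall, s-reachability determines the worst-case size of an equivalent tree up to a polynomial. Koller and Milch used the components of the relevance graph to divide a game. Its neighborhoods control how large a tree is needed to state the game's incentives. Our bounds concern size only: computing the payoffs of Construction 1 requires probabilistic inference, and a small tree need not be easy to solve.

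The closest earlier work is the conversion of Koller and Milch [2001; 2003], which extends one of Pearl [1988]. Hammond *et al.* [2021] formalize this conversion and relate the equilibrium refinements of the two representations. Their trees still split on all decisions and their parents. Their MAID subgames resemble our branches in fixing the values of outside variables, but a subgame must be closed under relevance, whereas a branch follows relevance for only one step. We know of no earlier lower bound that covers every structure and all equivalent trees.

Several of our tools come from elsewhere. A hidden chance move that selects one term of a sum is a standard device, used for example in the reductions of Koller and Megiddo [1992]. The counting in Theorem 3 is in the spirit of the $(3/2)^n$ bound of Basu *et al.* [2008] for representing parity by a threshold of conjunctions. Daskalakis *et al.* [2006] reduce equilibrium computation in many succinct games to small games built with auxiliary players. Such reductions need only recover equilibria, and our lower bounds do not apply to them.

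Two questions remain open. First, our lower bounds use exact ties between actions. A tree that must be correct only when one action is better by a fixed margin might be smaller, and its size might be governed by a different graphical quantity. Second, Theorem 2 holds without any recall assumption, but Construction 1 uses perfect recall to handle all of an agent's decisions through the first one. We do not know whether local size remains the right measure for agents who forget.
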